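# An Isoperimetric Theorem for the Nearest Neighbor Estimate of Varentropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varentropy of a uniform distribution is zero whatever the shape of its support. We show that its nearest neighbor estimate $V_N$ nevertheless detects the shape. In dimension $d\ge3$, every nonatomic law, singular or not, satisfies $\limsup N^{1/d}V_N\ge c_d$ almost surely, for an explicit $c_d>0$. Equality holds exactly for the uniform law on a ball. A finite upper limit forces the law to be uniform on a set of finite perimeter. For bounded sets of finite perimeter we give a necessary and sufficient condition for $N^{1/d}V_N$ to converge to $c_d$ times the isoperimetric ratio.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with law $\mu$. When $\mu$ has a density $f$, its entropy and varentropy are
$$H=\mathsf E[-\log f(X)],\qquad V=\mathsf{Var}[-\log f(X)].\tag{1}$$
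Varentropy is an affine invariant, and Song (2001) proposed it as a measure of shape. It vanishes exactly when $\mu$ is *uniform*, that is, when $\mu$ is normalized Lebesgue measure on a Borel set $S$ of finite positive volume. It then says nothing about $S$.

Leonenko, Sun and Taufer (2024) introduced a nearest neighbor (NN) estimate $V_N$ of $V$, built on the entropy estimate of Kozachenko and Leonenko (1987). They studied its asymptotic unbiasedness and $L^2$-consistency under conditions on $f$ adapted from Bulinski and Dimitrov (2019). The statistic itself makes sense for every law without atoms. We ask what $V_N$ measures when the varentropy is zero, and which law makes it smallest.

We show that it measures the isoperimetric ratio of $S$, and that the ball is the unique minimizer among all nonatomic laws. No density, moment or regularity assumption is placed on the competing laws. The main obstacle is that $V_N$ is a sample variance minus $\pi^2/6$, so it has no definite sign. For singular laws it can tend to zero, and it can be close to $-\pi^2/6$ infinitely often. We show that, up to small errors, it is bounded below by a nonnegative term plus a derivative with respect to $\log N$. Summing over sample sizes then controls the negative values.

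Boundary corrections for moments of NN distances were derived by Liitiäinen, Lendasse and Corona (2010) under regularity assumptions. A term of order $N^{-1/d}$ is therefore to be expected for smooth $S$. For rough sets, the closest result we know is that of Reitzner, Spodarev and Zaporozhets (2012). They found the mean error of the Poisson–Voronoi approximation of a set of finite perimeter, using the covariogram theorem of Galerne (2011). Their functional is linear in the covariogram. Ours is not, and finite perimeter alone turns out not to give convergence. NN tests of fit, such as those of Ebner, Henze and Yukich (2018), treat alternatives that have a density on a given manifold. We know of no earlier result that deduces absolute continuity, uniformity and finite perimeter from the decay of an NN statistic.

Three ingredients are borrowed. Splitting a log NN distance into a distribution-free term and the logarithm of an averaged density is standard; see Devroye and Györfi (2022). The covariance identity in Section 4 uses the Stein kernel of the Gumbel law, as in the variance bounds of Cacoullos and Papathanasiou (1989). The last step in Section 5 is a case of the criterion of Bourgain, Brezis and Mironescu (2001).

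Section 2 states the results, and Sections 3–6 prove the four theorems. Two auxiliary lemmas are proved in the Appendix.

## 2 Main Results

Let $X_1,X_2,\ldots$ be i.i.d. with a nonatomic law $\mu$ on $\mathbb R^d$. We write $|S|$ for Lebesgue measure, $B(x,r)$ for the closed ball, $\omega_d=|B(0,1)|$, and $\gamma$ for Euler's constant. For $N\ge2$, let $\rho_i$ be the distance from $X_i$ to its nearest neighbor among $X_1,\ldots,X_N$. The estimate of Leonenko, Sun and Taufer (2024) is
$$V_N=\frac1N\sum_{i=1}^N\zeta_i^2-\Big(\frac1N\sum_{i=1}^N\zeta_i\Big)^2-\frac{\pi^2}6,\qquad \zeta_i=\log\big[\rho_i^d\,\omega_de^\gamma(N-1)\big].\tag{2}$$
It is unchanged by dilations of the sample.

The perimeter $\operatorname{Per}(S)\in[0,\infty]$ is the total variation of the distributional gradient of $\mathbf 1_S$. Put
$$\mathcal I(\mu)=\frac{\operatorname{Per}(S)}{d\,\omega_d^{1/d}|S|^{1-1/d}}\quad\text{if $\mu$ is uniform on $S$},\qquad \mathcal I(\mu)=\infty\quad\text{otherwise}.\tag{3}$$
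For $d\ge2$ the isoperimetric inequality states that $\mathcal I(\mu)\ge1$, with equality exactly when $\mu$ is uniform on a ball (Maggi 2012, Theorem 14.1).

Let $\vartheta(u)$ be the fraction of the volume of $B(0,1)$ that lies in $\{x_1\le u\}$, and let $L(u)=-\log\vartheta(u)$. Define
$$c_d=2\,\Gamma(1/d)\int_0^1\!\!\int_0^{L(u)}(l+\gamma_d)\,e^{l/d}\,dl\,du,\qquad \gamma_d=\gamma+\frac{\Gamma'(1+1/d)}{\Gamma(1+1/d)}.\tag{4}$$
Both constants are positive. For example, $c_3\approx0.86$.

For $x\in\mathbb R^d$ and $\omega_dr^d<|S|$, let $R\ge r$ be the least radius with $|S\cap B(x,R)|=\omega_dr^d$. Set
$$\delta_r(x)=d\log\frac Rr,\qquad\text{so that}\qquad e^{\delta_r(x)}-1=\frac{|B(x,R)\setminus S|}{\omega_dr^d}.\tag{5}$$

The results hold both in the mean and along sample paths. We write $v_N$ for either $\mathsf EV_N\in[-\pi^2/6,\infty]$ or $V_N$. In the second case all assertions hold almost surely. Put $v_N^+=\max\{v_N,0\}$. We use the following conditions.

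**(A)** $d\ge2$ if $v_N=\mathsf EV_N$, and $d\ge3$ if $v_N=V_N$.

**(B)** $\int_{\{x\in S:\ \delta_r(x)>1\}}\delta_r(x)^2\,dx=o(r)$ as $r\to0$.

**(C)** There are $c,r_0>0$ such that $|S\cap B(x,r)|\ge cr^d$ for all $x\in S$ and $r\le r_0$.

For uniform laws, (C) is condition (C2) of Leonenko, Sun and Taufer (2024). It holds for every bounded Lipschitz domain.

**Theorem 1.** *Assume (A), and let $\mu$ be uniform on a set $S$ of finite perimeter. Then $\liminf N^{1/d}v_N\ge c_d\,\mathcal I(\mu)$. If $S$ is bounded, then*
$$N^{1/d}v_N\to c_d\,\mathcal I(\mu),\qquad N\to\infty,\tag{6}$$
*if and only if (B) holds. In particular, (6) holds under (C).*

**Theorem 2.** *Let $d\ge1$, and let $\mu$ be nonatomic and not uniform. Then $\sum_{n\ge N}v_n^+/n=\infty$ for every $N\ge2$. In particular, $\limsup\,(\log N)^{1+\epsilon}v_N=\infty$ for every $\epsilon>0$.*

The next theorem is the main result.

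**Theorem 3.** *Assume (A). Every nonatomic law $\mu$ on $\mathbb R^d$ satisfies*
$$\limsup_{N\to\infty}N^{1/d}v_N\ \ge\ \liminf_{N\to\infty}\frac{N^{1/d}}d\sum_{n\ge N}\frac{v_n^+}n\ \ge\ c_d\,\mathcal I(\mu)\ \ge\ c_d.\tag{7}$$
*The upper limit on the left equals $c_d$ if and only if $\mu$ is uniform on a ball. If it is finite, then $\mu$ is uniform on a set of finite perimeter.*

Thus, for $d\ge3$, no law of zero varentropy gives $V_N$ a bias of order $N^{-1/2}$. The characterization of the ball is also stable.

**Corollary 1.** *Assume (A). If $\limsup N^{1/d}v_N\le(1+\epsilon)c_d$, then $\mu$ is within total variation distance $C_d\sqrt\epsilon$ of the uniform law on some ball, where $C_d$ depends only on $d$.*

Indeed, (7) gives $\mathcal I(\mu)\le1+\epsilon$. By the theorem of Fusco, Maggi and Pratelli (2008), some ball $B$ with $|B|=|S|$ satisfies $|S\triangle B|\le C_d|S|\sqrt{\mathcal I(\mu)-1}$.

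The last theorem shows that $\epsilon=0$ is not allowed in Theorem 2, that the upper limit in (7) cannot in general be replaced by a lower limit, and that finite perimeter does not imply (6).

**Theorem 4.**

*(i) For every $d\ge1$ there is a compactly supported, nonatomic, singular law with $v_N=O(1/\log N)$.*

*(ii) For every $d\ge8$ there is a compactly supported nonatomic law with $\liminf v_N\le-\pi^2/6+Cd^{-1/2}\log^2d$, where $C$ is an absolute constant.*

*(iii) Under (A), there is a bounded set of finite perimeter whose uniform law has $\limsup N^{1/d}v_N=\infty$.*

For $d=2$ our bound on the sampling error exceeds $N^{-1/d}$, and we claim Theorems 1 and 3 only in the mean.

## 3 Proof of Theorem 1

Below, $c$ and $C$ are positive constants that may change from line to line, and $\sigma^2=\pi^2/6$.

### 3.1 A reduction for general laws

Put $Z_{i,N}=-\log(\omega_d\rho_i^d)$. Then $V_N+\sigma^2$ is the empirical variance of $Z_{1,N},\ldots,Z_{N,N}$. Let $r(s)=(e^{-s}/\omega_d)^{1/d}$ be the radius of a ball of volume $e^{-s}$. With $\inf\emptyset=\infty$, define
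$$R_x(\tau)=\inf\{r:\mu(B(x,r))\ge e^{-\tau}\},\qquad \psi_x(\tau)=-\log\big(\omega_dR_x(\tau)^d\big).\tag{8}$$
Since $\mu$ has no atoms, $R_x(\tau)>0$.

Let $G$ be independent of $X$, with $e^{-G}$ standard exponential. It has density $\lambda(g)=\exp(-g-e^{-g})$, mean $\gamma$ and variance $\sigma^2$. Put $Z_t=\psi_X(t+G)$. Since $R_x(\tau)>r$ exactly when $\mu(B(x,r))<e^{-\tau}$,
$$F_t(s):=\mathsf P(Z_t<s)=\mathsf E\exp\big\{-e^t\mu(B(X,r(s)))\big\}.\tag{9}$$
So $Z_t$ is the analogue of $Z_{1,N}$ for a Poisson sample of mean size $e^t$.

We truncate in order to avoid moment assumptions. Write $[z]_a=\min\{\max\{z,0\},a\}$. Put $\varphi_x(\tau)=[\psi_x(\tau)]_{24\tau}-\tau$ for $\tau>0$, and $\varphi_x(\tau)=0$ for $\tau\le0$. Define
$$Y_t=\varphi_X(t+G),\qquad W(t)=\mathsf{Var}(G+Y_t)-\sigma^2.\tag{10}$$
All moments of $Y_t$ are finite, since $|\varphi_x(\tau)|\le23|\tau|$. We need one more condition.

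**(F)** There is $s_0$ such that $\mu(B(x,r(s)))<e^{-s/2}$ for all $x$ and all $s\ge s_0$.

**Lemma 1.** *Let $d\ge1$, let $\mu$ be nonatomic, and let $N=\lfloor e^t\rfloor$ with $t\to\infty$. Put $\varepsilon(t)=t^3e^{-t}$ if $v_N=\mathsf EV_N$, and $\varepsilon(t)=t^3e^{-t/2}$ if $v_N=V_N$.*

*(i) Suppose that (F) holds, or that*
$$\sum_{n\ge n_0}v_n^+/n<\infty\quad\text{for some }n_0.\tag{11}$$
*Then $W(t)\le v_N+O(\varepsilon(t))$.*

*(ii) If (F) holds and $\mu$ has bounded support, then $W(t)=v_N+O(\varepsilon(t))$.*

*For $v_N=V_N$, these implications hold for every outcome in an event of probability one.*

The proof is in Appendix A.1. When $v_N=V_N$, we fix such an outcome from now on. Under (A) we have $\varepsilon(t)=o(e^{-t/d})$.

### 3.2 The boundary layer

Let $\delta^*(h)$ be the value of $\delta_1$ at a point of depth $h\ge0$ in a half-space. Then $0\le\delta^*\le\log2$, and $\delta^*(h)=0$ for $h\ge1$.

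**Lemma 2.** *Let $d\ge2$, $0<|S|<\infty$ and $\operatorname{Per}(S)<\infty$. If $q$ is continuous on $[0,\infty)$ and $0\le q(\delta)\le C\min\{\delta,1\}$, then*
$$\lim_{r\to0}\frac1r\int_Sq(\delta_r(x))\,dx=\operatorname{Per}(S)\int_0^1q(\delta^*(h))\,dh.$$

The proof is in Appendix A.2.

For $u\in[0,1]$, the definition of $\vartheta$ shows that $\delta^*=L(u)$ at depth $h(u)=ue^{L(u)/d}$. Here $h(0)=0$, $h(1)=1$ and $L(1)=0$. Substituting and integrating by parts twice, we obtain for $j=1,2$
$$\kappa_j:=\int_0^1\delta^*(h)^j\,dh=-\int_0^1u\,jL^{j-1}e^{L/d}L'\,du=\int_0^1\!\!\int_0^{L(u)}j\,l^{j-1}e^{l/d}\,dl\,du.\tag{12}$$
Hence $c_d=d\,\Gamma(1+1/d)(\kappa_2+2\gamma_d\kappa_1)$.

### 3.3 Completion of the proof

After a dilation we may assume $|S|=1$. Then (F) holds, and
$$\varphi_x(\tau)=-\min\{\delta_{r(\tau)}(x),\tau\}\quad(\tau>0),\qquad \operatorname{Per}(S)\,r(\tau)=d\,\mathcal I(\mu)e^{-\tau/d}.$$
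Apply Lemma 2 to $q(\delta)=\min\{\delta,1\}^j$, and to a continuous $q$ that is $0$ on $[0,\log2]$ and $1$ on $[1,\infty)$. As $\tau\to\infty$, this gives
$$e^{\tau/d}\,\mathsf E\min\{|\varphi_X(\tau)|,1\}^j\to d\,\mathcal I(\mu)\kappa_j,\qquad e^{\tau/d}\,\mathsf P(|\varphi_X(\tau)|>1)\to0.\tag{13}$$
The expressions in (13) are bounded over all real $\tau$. We may therefore put $\tau=t+G$ and apply dominated convergence. Note that
$$\mathsf Ee^{-G/d}=\Gamma(1+1/d),\qquad \mathsf E\big[(\gamma-G)e^{-G/d}\big]=\gamma_d\,\Gamma(1+1/d).$$
With $T_t=\min\{|Y_t|,1\}$, we obtain
$$e^{t/d}\,\mathsf E\big[T_t^2-2(G-\gamma)T_t\big]\to c_d\,\mathcal I(\mu),\qquad e^{t/d}\,\mathsf E\big[1+G^2;\,|Y_t|>1\big]\to0.\tag{14}$$
Also $|Y_t|\le(1+t+|G|)T_t$, so $(\mathsf EY_t)^2=O(t^2e^{-2t/d})$.

Since $Y_t\le0$, we have $W(t)=\mathsf E[Y_t^2-2(G-\gamma)|Y_t|]-(\mathsf EY_t)^2$. On $\{|Y_t|>1\}$ use the inequality $2|G-\gamma||Y_t|\le\frac12Y_t^2+2(G-\gamma)^2$. With $\mathcal R(t)=\mathsf E[Y_t^2;|Y_t|>1]$, (14) yields
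$$\tfrac12\mathcal R(t)-o(e^{-t/d})\ \le\ W(t)-c_d\,\mathcal I(\mu)e^{-t/d}\ \le\ \tfrac32\mathcal R(t)+o(e^{-t/d}).\tag{15}$$
The lower bound in the theorem now follows from Lemma 1(i).

Let $S$ be bounded. By Lemma 1(ii) and (15), the limit (6) is equivalent to $\mathcal R(t)=o(e^{-t/d})$. Condition (B) implies this, again by dominated convergence.

For the converse, let $\tau\in[t-1,t]$. Since $R_x(\tau)\ge R_x(t)$, we have $\delta_{r(\tau)}\ge\delta_{r(t)}-1$. Since $S$ is bounded, $\delta_{r(t)}\le t+C$ on $S$. So for large $t$, every $x\in S$ with $\delta_{r(t)}(x)>2$ satisfies $|\varphi_x(\tau)|\ge\delta_{r(t)}(x)/2>1$. Consequently
$$\int_{\{x\in S:\ \delta_{r(t)}(x)>2\}}\delta_{r(t)}(x)^2\,dx\le\frac{4\,\mathcal R(t)}{\mathsf P(-1\le G\le0)}.\tag{16}$$
By (13), the set $\{x\in S:\delta_r(x)>1\}$ has measure $o(r)$. Thus $\mathcal R(t)=o(e^{-t/d})$ implies (B).

Finally, (C) and $|S|<\infty$ imply that $S$ is bounded and that $\delta_r\le C$ on $S$ for small $r$. Then (B) follows from (13). ∎

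## 4 Proof of Theorem 2

We assume (11) and prove that $\mu$ is uniform. Lemma 1(i) gives $\int_1^\infty W^+(t)\,dt<\infty$.

### 4.1 A derivative identity

Let $K(g)=\int_g^\infty(y-\gamma)\lambda(y)\,dy=\int_{-\infty}^g(\gamma-y)\lambda(y)\,dy$. These two expressions show that $0<K(g)\le C(1+|g|)\lambda(g)$. Integration by parts gives $\int K=\sigma^2$. Define
$$D(t)=\mathsf{Var}\,Y_t,\qquad \Phi(t)=\int_{\mathbb R}\mathsf E[\varphi_X(\tau)]\,K(\tau-t)\,d\tau.$$
Since $|\varphi_x(\tau)|\le23|\tau|$, the function $D$ is continuous and $\Phi$ may be differentiated under the integral sign. This gives $\Phi'(t)=\mathsf E[(G-\gamma)Y_t]$, and therefore
$$W(t)=D(t)+2\Phi'(t).\tag{17}$$

Let $M(t)$ be a median of $Y_t$. A median lies within one standard deviation of the mean, so $\mathsf E(Y_t-M(t))^2\le2D(t)$. With $k=K/\lambda$ we have $\Phi(t)=\mathsf E[k(G)Y_t]$, $\mathsf Ek(G)=\sigma^2$ and $\mathsf Ek(G)^2<\infty$. The Cauchy–Schwarz inequality gives
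$$|\Phi(t)-\sigma^2M(t)|\le C\sqrt{D(t)}.\tag{18}$$

### 4.2 Identification of the law

We use the differentiation theorem for measures (Rudin 1987, Theorems 7.14 and 7.15). The limit
$$f(x)=\lim_{r\to0}\frac{\mu(B(x,r))}{\omega_dr^d}$$
exists in $(0,\infty]$ for $\mu$-almost every $x$. It equals the density of the absolutely continuous part of $\mu$ Lebesgue-almost everywhere. It is infinite almost everywhere with respect to the singular part.

At such a point $x$, the radius $R=R_x(\tau)$ tends to zero, and $\mu(B(x,\theta R))<e^{-\tau}\le\mu(B(x,R))$ for every $\theta<1$. Hence $\psi_x(\tau)-\tau\to\log f(x)$. Truncation to $[-\tau,23\tau]$ does not affect this limit, so
$$Y_t\to\log f(X)\in(-\infty,\infty]\quad\text{almost surely}.\tag{19}$$
In particular, $M(t)$ is bounded below for large $t$.

Put $J(t)=\int_1^tD(s)\,ds$. Integrating (17) and using (18), we get
$$0\le J(t)\le C-2\sigma^2M(t)+C\sqrt{D(t)}.\tag{20}$$
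Thus $J\le C+C\sqrt{J'}$ for large $t$. If $J$ were unbounded, then eventually $J'\ge cJ^2$, that is, $(1/J)'\le-c$. This is impossible because $1/J>0$.

So $D$ is integrable, and there are $t_k\to\infty$ with $D(t_k)\to0$. By (20), $M(t_k)$ is also bounded above. Passing to a subsequence, let $M(t_k)\to m\in\mathbb R$. Then $Y_{t_k}\to m$ in $L^2$, and (19) shows that $f=e^m$ holds $\mu$-almost everywhere. Hence $\mu$ has no singular part and is uniform on $\{f=e^m\}$.

The last assertion of the theorem follows because $\sum 1/(n\log^{1+\epsilon}n)$ converges. ∎

## 5 Proof of Theorem 3

Let $\Lambda$ be the lower limit in (7). We have $\sum_{n\ge N}n^{-1-1/d}\sim dN^{-1/d}$. So $\limsup N^{1/d}v_N\ge\Lambda$ whenever $\Lambda>0$, and it suffices to prove $\Lambda\ge c_d\,\mathcal I(\mu)$.

If $\mu$ is not uniform, this follows from Theorem 2. If $\mu$ is uniform on a set of finite perimeter, it follows from Theorem 1. It remains to show that if $\mu$ is uniform on $S$ and $\Lambda<\infty$, then $\operatorname{Per}(S)<\infty$.

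We may assume $|S|=1$, so that $\varphi_x\le0$. Condition (11) holds, and Section 4 applies with $m=0$. By (18), $\Phi(t_k)\to0$. Integrate (17) from $t$ to $t_k$, discard $D\ge0$, and let $k\to\infty$. For $t=\log N$, Lemma 1(i) then gives
$$2\int_{\mathbb R}\mathsf E|\varphi_X(\tau)|\,K(\tau-t)\,d\tau=-2\Phi(t)\le\int_t^\infty W^+(s)\,ds\le\sum_{n\ge N}\frac{v_n^+}n+o(N^{-1/d}).$$
The right side is $O(N^{-1/d})$ along a subsequence, and $K\ge c$ on $[0,1]$. Hence there are $\tau_j\to\infty$ with $\mathsf E|\varphi_X(\tau_j)|\le Cr_j$, where $r_j=r(\tau_j)$.

By (5),
$$\frac{|B(x,r)\setminus S|}{\omega_dr^d}\le\min\{e^{\delta_r(x)}-1,1\}\le2\min\{\delta_r(x),1\}.$$
Therefore $\int_S|B(x,r_j)\setminus S|\,dx\le Cr_j^{d+1}$.

Let $\eta$ be a smooth probability density supported in $B(0,1)$, and let $\eta_j(x)=r_j^{-d}\eta(x/r_j)$. Since $\int\nabla\eta_j=0$,
$$\|\nabla(\eta_j*\mathbf 1_S)\|_{L^1}\le\frac C{r_j^{d+1}}\iint_{|x-y|\le r_j}|\mathbf 1_S(x)-\mathbf 1_S(y)|\,dx\,dy\le C.$$
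Now $\eta_j*\mathbf 1_S\to\mathbf 1_S$ in $L^1$, and total variation is lower semicontinuous. So $\operatorname{Per}(S)<\infty$, which proves (7).

If the upper limit in (7) equals $c_d$, then $\mathcal I(\mu)=1$ and $\mu$ is uniform on a ball. Conversely, a ball satisfies (C), and Theorem 1 applies. ∎

## 6 Proof of Theorem 4

### 6.1 A singular law with $v_N=O(1/\log N)$

We use a Sierpiński carpet with varying ratios, of the kind studied by Mackay, Tyson and Wildrick (2013). Put
$$b_n=3+\lfloor(n\log n)^{1/d}\rfloor,\qquad a_n=b_n^{-d}\sim\frac1{n\log n},\qquad l_n=(b_1\cdots b_n)^{-1}.$$
Let $S_0=[0,1]^d$. To obtain $S_n$, cut each cube of $S_{n-1}$ into $b_n^d$ cubes of side $l_n$ and discard one of them. Choose nested retained closed cubes $Q_1\supset Q_2\supset\cdots$ uniformly at random, and let $X$ be their common point.

Put $f_n=1/|S_n|=\prod_{i\le n}(1-a_i)^{-1}$. Then $f_n\to\infty$, so the law $\mu$ of $X$ is singular. Moreover $\log f_n=o(n)$, and $\mu(B(x,r))\le Cf_nr^d$ for $l_n\le r<l_{n-1}$. Thus (F) holds and $\mu$ has no atoms.

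Let $p_n=f_nl_n^d$, so that $\log(1/p_n)\sim n\log n$. Define $n=n(\tau)$ by $p_{n+1}<e^{-\tau}\le p_n$, and put $h(\tau)=\log f_{n(\tau)}$. Then $a_n\sim1/\tau$. We claim that
$$\mathsf E|\varphi_X(\tau)-h(\tau)|^j=O(1/\tau),\qquad j=1,2.\tag{21}$$

Let $\tau$ be large, $m=n-d$ and $k=n+d+1$. Define $r$ by $f_k\omega_dr^d=e^{-\tau}$. Then
$$f_k/f_m=1+O(a_n),\qquad cl_{n+1}\le r\le Cl_n,\qquad l_k/r=O(a_n),\qquad r/l_m=O(a_n).$$
Let $X'$ be uniform in $Q_k$. It is uniform on $S_k$, and $|X-X'|\le\sqrt d\,l_k$. Let $\delta=\delta_r(X')$, computed for the set $S_k$. The coupling shows that $|R_X(\tau)-re^{\delta/d}|\le2\sqrt d\,l_k$. Hence
$$\psi_X(\tau)-\tau=h(\tau)-\delta+O(a_n).\tag{22}$$

We first show that $\delta$ is bounded. Suppose $\sqrt d\,l_i\le R<\sqrt d\,l_{i-1}$ with $m<i\le k$, and put $w=\lfloor R/(\sqrt d\,l_i)\rfloor$. The ball $B(X',R)$ contains a cubic block of $w^d$ subcubes of $Q_{i-1}$ that includes $Q_i$. At least half of these subcubes are retained, and $S_k$ fills at least half of each retained one. So $|S_k\cap B(X',R)|\ge cR^d$. It follows that $re^{\delta/d}\le C_1r$ for a constant $C_1$.

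Given $Q_m$, the point $X'$ is uniform on $Q_m\cap S_k$, which fills a fraction $1-O(a_n)$ of $Q_m$. The ball $B(X',C_1r)$ leaves $Q_m$ with probability $O(r/l_m)$. By Fubini's theorem, its intersection with $Q_m\setminus S_k$ has mean volume $O(a_nr^d)$. So (5) gives $\mathsf E\delta=O(a_n)$, and hence $\mathsf E\delta^2=O(a_n)$. The right side of (22) is uniformly $o(\tau)$, so it equals $\varphi_X(\tau)$. This proves (21).

For $|g|\le t/2$ we have $|n(t+g)-n(t)|\le C(1+|g|)$, and so $|h(t+g)-h(t)|\le C(1+|g|)/t$. Therefore
$$|W(t)|\le\mathsf E(Y_t-h(t))^2+2\,\mathsf E\big[|G-\gamma|\,|Y_t-h(t)|\big]=O(1/t),$$
where the event $\{|G|>t/2\}$ contributes only $O(t^2e^{-t/2})$. Lemma 1(ii) gives (i).

### 6.2 A law with negative lower limit

Choose $n=2^m$ with $d/2<n\le d$. Let $\mathcal C\subset\{0,1\}^n\subset\mathbb R^d$ be the extended Hamming code. Its words are the indicators of the subsets of $\mathbb F_2^m$ that have even size and sum zero. Distinct words are at Euclidean distance at least $2$. Each word has $A=n(n-1)(n-2)/24$ others at distance exactly $2$. Let $q\ge A$ be the number of words.

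Put $b=d^{-3}$ and $X=\sum_{j\ge1}b^{j-1}\xi_j$, where the digits $\xi_j$ are i.i.d. and uniform on $\mathcal C$. If two digit sequences first differ at index $j$, the corresponding points are at distance $b^{j-1}(|\xi_j-\xi'_j|+\theta)$ with $|\theta|\le2d^{-5/2}$. In particular, the law is nonatomic.

Let $\alpha=d^{-5/2}$ and $N-1=\lceil\alpha q^j\rceil$, with $j$ large. Let $\ell$ be the largest, over $2\le i\le N$, of the first index at which $X_i$ differs from $X_1$. Put $U=d\log(\rho_1/(2b^{j-1}))$. Then $|U|\le Cd\log d\,(1+|\ell-j|)$, and for $i\ge1$
$$\mathsf P(\ell\ge j+i)\le2\alpha q^{1-i},\qquad \mathsf P(\ell\le j-i)\le e^{-\alpha q^i}.$$
With probability at least $1-e^{-\alpha A}\ge1-e^{-c\sqrt d}$, some other sample point shares the first $j-1$ digits of $X_1$ and has its $j$th digit at distance $2$ from that of $X_1$. If also $\ell=j$, then $|U|\le Cd^{-3/2}$. Hence, with absolute constants,
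$$\mathsf E(V_N+\sigma^2)\le\mathsf EU^2\le Cd^{-3}+Cd^2\log^2d\,\big(\alpha+e^{-c\sqrt d}\big)\le Cd^{-1/2}\log^2d.$$
This proves (ii) in the mean. Fatou's lemma gives the same bound for $\mathsf E\liminf(V_N+\sigma^2)$. That lower limit is almost surely constant by the Hewitt–Savage law, which completes the proof of (ii).

### 6.3 A set of finite perimeter with infinite upper limit

For all large $k$, take disjoint cubes of side $2^{-k}$ in a bounded region, and put $r_k=e^{-k^2}$. Cut the $k$th cube into $m_k^d$ equal subcubes, where $m_k=\lfloor(k^{-2}r_k^{1-d})^{1/d}\rfloor$. Place a ball of radius $r_k$ at the center of each subcube. The union $S$ of all these balls has $\operatorname{Per}(S)\le C\sum k^{-2}<\infty$.

The balls of radius $r_k$ have total volume at least $ck^{-2}r_k$. Their subcubes have side at least $2^{-k}r_k^{1-1/d}$, so $\delta_{2r_k}\ge ck^2$ on these balls. Thus $r^{-1}\int_{S\cap\{\delta_r>2\}}\delta_r^2\ge ck^2$ for $r=2r_k$. After a dilation to unit volume, (16), (15) and Lemma 1 give (iii). ∎

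## Appendix

### A.1 Proof of Lemma 1

**Step 1: concentration.** Let $\widehat F_N(s)=N^{-1}\#\{i:Z_{i,N}<s\}$. Then
$$\mathsf E\widehat F_N(s)=\mathsf E\big[1-\mu(B(X,r(s)))\big]^{N-1}.$$
For $p\in[0,1]$ we have $|(1-p)^n-e^{-np}|\le1/n$ and $|\partial_t\exp(-e^tp)|\le1/e$. By (9), for $N=\lfloor e^t\rfloor$,
$$|\mathsf E\widehat F_N(s)-F_t(s)|\le C/N,\qquad |F_t(s)-F_{t'}(s)|\le|t-t'|/e.\tag{23}$$

The quantity $N\widehat F_N(s)$ counts the sample points that have no neighbor within distance $r(s)$. If one point is deleted, the points that become isolated lie within $r(s)$ of it and are more than $r(s)$ apart. There are at most $3^d$ of them. So replacing one point changes the count by at most $3^d+1$. The bounded differences inequality (McDiarmid 1989) gives
$$\mathsf P\big(|\widehat F_N(s)-\mathsf E\widehat F_N(s)|>y\big)\le2\exp\{-2Ny^2/(3^d+1)^2\}.$$
The same bound holds for right limits in $s$.

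Let $\Delta_N$ be the supremum of $|\widehat F_N(s)-F_t(s)|$ over all $s$ and all $t$ with $\lfloor e^t\rfloor=N$. Apply the last two bounds at the quantiles of orders $1/N,\ldots,(N-1)/N$ of $\mathsf E\widehat F_N$. By monotonicity and (23),
$$\mathsf P\big(\Delta_N>C\sqrt{\log N/N}\big)\le CN^{-2}.\tag{24}$$
Thus $\Delta_N=O(\sqrt{\log N/N})$ almost surely, and $\mathsf E\Delta_N^2=O(\log N/N)$.

**Step 2: truncated variances.** Let $\widehat u(t)$ be the empirical variance of the $[Z_{i,N}]_{72t}$, and let $u(t)=\mathsf{Var}\,[Z_t]_{72t}$. Truncation is a contraction, so $\widehat u(t)\le V_N+\sigma^2$. The formula $\mathsf E[Z]_a^j=\int_0^ajs^{j-1}\mathsf P(Z\ge s)\,ds$ and (23) give
$$|\widehat u(t)-u(t)|\le Ct^2\Delta_N,\qquad |\mathsf E\widehat u(t)-u(t)|\le Ct^2\big(N^{-1}+\mathsf E\Delta_N^2\big).\tag{25}$$
Consequently $u(t)\le v_N+\sigma^2+O(\varepsilon(t))$.

**Step 3: location of $Z_t$.** We show that either hypothesis of (i) implies $\mathsf P(Z_t>11t)\to0$. Under (F) this is immediate, because $\psi_x(\tau)<2\tau$ for all $x$ and all large $\tau$.

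Assume (11). For large $j$, the interval $[e^j,e^{j+1})$ contains an integer $N_j$ with $v_{N_j}\le1$. We can then choose realizations of the samples of size $N_j$ with $V_{N_j}+\sigma^2\le3$ and $\Delta_{N_j}\to0$. If $v_N=V_N$, the fixed outcome has this property. If $v_N=\mathsf EV_N$, Markov's inequality gives $\mathsf P(V_{N_j}+\sigma^2\le3)>1/10$, and we combine this with (24).

Let $m_j$ be the empirical mean of the $Z_{i,N_j}$ in the chosen realization, and let $t_j=\log N_j$. Since $3/25<1/8$, Chebyshev's inequality gives, for large $j$,
$$F_{t_j}(m_j-5)\le1/8,\qquad F_{t_j}(m_j+5)\ge7/8.$$
As $t_{j+1}-t_j\le2$, (23) implies $F_{t_{j+1}}(m_j+5)\ge7/8-2/e>1/8$. Hence $m_{j+1}<m_j+10$, and $m_j\le10j+C$.

The variable $Z_t$ is nondecreasing in $t$. So for $t\in[j-1,j]$, Chebyshev's inequality gives
$$\mathsf P(Z_t>11t)\le\mathsf P\big(Z_{t_j}\ge11(j-1)\big)\le\frac3{(j-C)^2}+\Delta_{N_j}\to0.$$

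**Step 4: proof of (i).** By Step 3, the mean $m=\mathsf E[Z_t]_{72t}$ is at most $12t$ for large $t$. On the event $\mathcal G=\{-t/2\le G\le2t\}$,
$$t+G+Y_t=[Z_t]_{24(t+G)},\qquad m\le24(t+G)\le72t.$$
Hence $|t+G+Y_t-m|\le|[Z_t]_{72t}-m|$ on $\mathcal G$. Also $\mathsf E[(t+|G|)^2;\mathcal G^c]=O(t^2e^{-2t})$. Therefore
$$W(t)+\sigma^2\le\mathsf E(t+G+Y_t-m)^2\le u(t)+O(t^2e^{-2t}).$$
Together with Step 2, this proves (i).

**Step 5: proof of (ii).** Under (F), for large $t$, we have $t+G+Y_t=[Z_t]_{72t}$ on $\mathcal G$. Thus $W(t)+\sigma^2=u(t)+O(t^2e^{-2t})$.

Condition (F) also gives $\mathsf P(Z_{1,N}>s)\le Ne^{-s/2}$ for $s\ge s_0$. Since the support is bounded, $Z_{1,N}\ge-C$, and so $\mathsf EZ_{1,N}^4=O(N)$. Partitioning the support into finitely many sets of diameter at most $r(0)$ shows that $\mathsf P(Z_{1,N}<0)\le e^{-cN}$.

Let $\mathcal B_N$ be the event that some $Z_{i,N}$ lies outside $[0,72\log N]$. These bounds give $\mathsf P(\mathcal B_N)=O(N^{-34})$. Outside $\mathcal B_N$ we have $\widehat u(t)=V_N+\sigma^2$. By the Borel–Cantelli lemma, this equality holds almost surely for all large $t$. By symmetry and the Cauchy–Schwarz inequality,
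$$0\le\mathsf E[V_N+\sigma^2-\widehat u(t)]\le\mathsf E[Z_{1,N}^2;\mathcal B_N]=O(1/N).$$
Now (25) proves (ii). ∎

### A.2 Proof of Lemma 2

Let $\nu=|D\mathbf 1_S|$ be the perimeter measure, of total mass $\operatorname{Per}(S)$. Put $\beta_r(y)=r^{1-d}\nu(B(y,3r))$. We use two standard facts (Maggi 2012, Proposition 12.37 and Theorem 15.5).

**(a)** The relative isoperimetric inequality implies, with $C_0=C_0(d)$,
$$\min\{|S\cap B(y,3r)|,\ |B(y,3r)\setminus S|\}\le C_0\,\beta_r(y)\,\omega_dr^d.$$

**(b)** For $\nu$-almost every $z$, the sets $(S-z)/r$ converge in $L^1_{\rm loc}$, as $r\to0$, to a half-space $\Pi$ with $0\in\partial\Pi$. Their perimeter measures converge vaguely to surface measure on $\partial\Pi$.

Let $g_r=\mathbf 1_S\,q(\delta_r)$, and let $\bar g_r(y)$ be the average of $g_r$ over $B(y,r)$. We first prove that
$$0\le\bar g_r(y)\le C\beta_r(y).\tag{26}$$
If $C_0\beta_r(y)\ge1$, or if the minimum in (a) is attained by its first term, this follows because $q$ is bounded. Otherwise
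$$|B(y,3r)\setminus S|\le C_0\beta_r(y)\,\omega_dr^d<\omega_dr^d.$$
For $x\in B(y,r)$ we then have $|S\cap B(x,2r)|\ge\omega_dr^d$, so the radius $R$ in (5) is at most $2r$. Hence $\delta_r(x)\le C_0\beta_r(y)$, and (26) follows from $q(\delta)\le C\delta$.

By Fubini's theorem, with $0/0=0$,
$$\frac1r\int g_r=\frac1r\int\bar g_r=\int\nu(dz)\int_{B(0,3)}\frac{\bar g_r(z+rw)}{\beta_r(z+rw)}\,dw.\tag{27}$$
The integrand is bounded by (26).

Fix $z$ as in (b), and choose coordinates so that $\Pi=\{x_1>0\}$. For $x\in\Pi$, the volumes $|((S-z)/r)\cap B(x,R)|$ converge to $|\Pi\cap B(x,R)|$, which is continuous and strictly increasing in $R$. Therefore $\delta_r(z+rx)\to\delta^*(x_1)$. It follows that $g_r(z+r\,\cdot)$ converges in $L^1_{\rm loc}$ to $\mathbf 1_{\{x_1>0\}}q(\delta^*(x_1))$.

Hence $\bar g_r(z+rw)\to\bar g(w_1)$, the average of this limit over $B(w,1)$. The function $\bar g$ is supported in $[-1,2]$, and $\int\bar g=\int_0^1q(\delta^*(h))\,dh$.

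For $|w|<3$, (b) also gives $\beta_r(z+rw)\to\omega_{d-1}(9-w_1^2)^{(d-1)/2}>0$. This is the area of the section of $B(0,3)$ at height $w_1$. So the inner integral in (27) tends to $\int_{-3}^3\bar g(w_1)\,dw_1$. Dominated convergence with respect to $\nu$ completes the proof. ∎

## References

Bourgain, J., Brezis, H. and Mironescu, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, IOS Press, 439–455.

Bulinski, A. and Dimitrov, D. (2019). Statistical estimation of the Shannon entropy. *Acta Math. Sin. (Engl. Ser.)*, 35, 17–46.

Cacoullos, T. and Papathanasiou, V. (1989). Characterizations of distributions by variance bounds. *Statist. Probab. Lett.*, 7, 351–356.

Devroye, L. and Györfi, L. (2022). On the consistency of the Kozachenko–Leonenko entropy estimate. *IEEE Trans. Inform. Theory*, 68, 1178–1185.

Ebner, B., Henze, N. and Yukich, J. E. (2018). Multivariate goodness-of-fit on flat and curved spaces via nearest neighbor distances. *J. Multivariate Anal.*, 165, 231–242.

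Fusco, N., Maggi, F. and Pratelli, A. (2008). The sharp quantitative isoperimetric inequality. *Ann. of Math.*, 168, 941–980.

Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Anal. Stereol.*, 30, 39–51.

Kozachenko, L. F. and Leonenko, N. N. (1987). Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.*, 23, 95–101.

Leonenko, N., Sun, Y. and Taufer, E. (2024). Varentropy estimation via nearest neighbor graphs. arXiv:2402.09374.

Liitiäinen, E., Lendasse, A. and Corona, F. (2010). A boundary corrected expansion of the moments of nearest neighbor distributions. *Random Structures Algorithms*, 37, 223–247.

Mackay, J. M., Tyson, J. T. and Wildrick, K. (2013). Modulus and Poincaré inequalities on non-self-similar Sierpiński carpets. *Geom. Funct. Anal.*, 23, 985–1034.

Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press.

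McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Reitzner, M., Spodarev, E. and Zaporozhets, D. (2012). Set reconstruction by Voronoi cells. *Adv. in Appl. Probab.*, 44, 938–953.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.

Song, K.-S. (2001). Rényi information, loglikelihood and an intrinsic distribution measure. *J. Statist. Plann. Inference*, 93, 51–69.
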